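# The Core of Obnoxious Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the core, the coalitional form of proportional fairness, when one deterministic location must be chosen in a convex domain $K\subset\mathbb R^d$. Each of $n$ agents wants the location to be far away, as measured by its own distance, and may also have a concave utility term. For centrally symmetric domains and distances that embed in $L_1$, such as weighted Euclidean and Manhattan distances, we determine the best approximation of the core on every domain, up to an absolute constant. It is $\Theta(\log m(K))$, where $m(K)$ counts the mutually conflicting directions of $K$. The factor is therefore constant on boxes and ellipsoids of any dimension, and $\Theta(\log d)$ on the $\ell_1$ ball. For the same distances, a constant factor is achievable for any number of facilities, each placed in a convex planar region. We give two extensions to arbitrary norms. On symmetric domains, a factor $O(\log\min\{n,d\})$ is achievable and is optimal in the worst case. On all convex domains, Nash welfare guarantees each coalition a share quadratic in its relative size.

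## 1 Introduction

An obnoxious facility is one that society needs and nobody wants nearby. In the standard model, $n$ agents live on $[0,1]$, and an agent's utility is its distance from the facility (Cheng et al., 2013). Lam et al. (2023a) asked what proportional fairness can promise in this model. They showed that some location is at distance at least $k/(2n)$ from every group of $k$ co-located agents, a property called 2-Unanimous Fair Share (2-UFS). They also obtained guarantees for groups of nearby agents, and for a hybrid model in which some agents want the facility close.

Many such decisions have several dimensions. A plan that sites $k$ facilities in a city is a point of $\mathbb R^{2k}$. Residents weigh these facilities differently, and a parent may also care about the distance between the landfill and the school. Likewise, a policy has many components, and each agent looks at its own indicators. In these settings, a large group can have a common interest even though no two of its members have similar utilities.

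As an example, let the domain be the Euclidean unit ball with coordinates $y_A,y_B,y_1,\dots,y_n$, and place every agent at the origin. Agent $i$ has utility $(y_A^2+y_i^2)^{1/2}$ if $i\le n/2$, and $(y_B^2+y_i^2)^{1/2}$ otherwise. The location with $y_B=1/n$ and $y_A=\sqrt{1-1/n^2}$ gives every agent at least $1/n$ of its best utility. No two agents are identical, so UFS asks for nothing more. Yet half of the population receives $1/n$, although a single alternative would give all of them $1$.

The *core* excludes such outcomes. It asks that no fraction $s$ of the agents can all improve by a factor greater than $1/s$. For concave utilities, maximizing Nash welfare gives a core outcome. Distances are convex, however, and Nash welfare can then miss the core by a factor of order $n$, even on an interval. This paper determines how closely a deterministic location can approach the core.

**Contributions**

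- We define the conflict number $m(K)$ of a domain. For $L_1$-embeddable distances, the optimal core approximation on every centrally symmetric domain is $\Theta(\log m(K))$. The result allows any number of obnoxious, classic and mixed agents.
- For these distances, we obtain an absolute constant on boxes, on ellipsoids, and for any number of facilities in convex planar regions. No constant is possible on $\ell_1$ balls or simplices.
- For arbitrary norms on symmetric domains, we prove a bound of $O(\log\min\{n,d\})$, which is tight in the worst case in each parameter.
- For arbitrary norms on any convex domain, we show that at a Nash welfare maximizer no fraction $s$ of the agents can all improve by a factor greater than $8/s^2$. The exponent is tight for this rule.

Table 1 collects the bounds. Two proofs are deferred to the appendix.

| Domain | $L_1$-embeddable distances (Thm. 1) | Arbitrary norms (Thms. 1, 2) |
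|---|---|---|
| Any centrally symmetric $K$ | $\Theta(\log m(K))$ | $O(\log d)$ |
| Ellipsoid | $\Theta(1)$ | $\Theta(1)$ |
| Box, or product of convex planar regions | $\Theta(1)$ | $O(\log d)$ |
| $\ell_p$ ball, $1<p\le2$ | $\Theta(\min\{p/(p-1),\log d\})$ | $O(\log d)$ |
| $\ell_1$ ball | $\Theta(\log d)$ | $\Theta(\log d)$ |

*Table 1: Optimal core approximation in dimension $d\ge2$, over all numbers of agents.*

**Related Work**

The closest work is that of Lam et al. (2023a), whose axioms concern co-located or nearby agents on an interval. Their hybrid model follows Feigenbaum and Sethuraman (2015). For the classic problem, Aziz et al. (2021) study the corresponding axioms, and Lam et al. (2023b) show that Nash welfare satisfies UFS.

The core for public goods goes back to Foley (1970), and Fain et al. (2016) connect it to Nash welfare. We use the utility-scaling definition of Fain et al. (2018), without the additive slack that their results for indivisible goods require. Cookson et al. (2026) study cores for public bads. Their outcomes are lotteries, so the feasible cost vectors form a convex set. Lotteries would also give an exact core in our model, but only in expectation. We know of no earlier deterministic core guarantee for the utilities considered here.

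Our problem is also related to Ball's (1991) plank theorem. Given norm-one functionals $\varphi_i$, reals $b_i$, and positive weights $w_i$ summing to one, that theorem finds a point $y$ of the unit ball with $|\varphi_i(y)-b_i|\ge w_i$ for all $i$. In dimension one, this is the existence of a 2-UFS location. Theorem 1 identifies the symmetric domains on which such a guarantee extends, up to a constant, to all coalitions. Ortega-Moreno (2021) and Glazyrin et al. (2023) prove plank theorems by maximizing products.

Our penalized objective is in the spirit of the variational principle of Borwein and Preiss (1987). Appendix B adapts the grouping argument of Maurey and Pisier (1976) and the change-of-density methods of Maurey (1974) and Pisier (1986). Stable random variables are a standard tool in that theory.

## 2 Model

The domain $K\subset\mathbb R^d$ is compact and convex, with nonempty interior. Agent $i\in\{1,\dots,n\}$ has utility
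$$u_i(y)=c_i(y)+o_i(y),\qquad o_i(y)=\|A_iy-b_i\|_i .$$
The *classic term* $c_i:K\to[0,\infty)$ is continuous and concave. In the *obnoxious term* $o_i$, the map $A_i$ is linear, $b_i$ is a vector, and $\|\cdot\|_i$ is a norm on a finite-dimensional space. Either term may be zero. We write $v_i(f)=\|A_if\|_i$, so that $o_i(y+f)\le o_i(y)+v_i(f)$. The utilities $|y-x_i|$ and $1-|y-x_i|$ on $[0,1]$ recover the hybrid model of Lam et al. (2023a).

An instance is *$L_1$-embeddable* if each norm $\|\cdot\|_i$ embeds linearly and isometrically in $L_1$. Such norms include $\ell_p$ for $1\le p\le2$ and all planar norms (Koldobsky, 2005, Ch. 6). A weighted sum of $L_1$-embeddable obnoxious terms is again such a term.

Let $B=K-K$, and let $\|\cdot\|$ be the norm with unit ball $B$. Let $\lambda(K)$ be the least $\lambda$ for which $K$ contains a translate of $B/\lambda$. Centrally symmetric domains have $\lambda=2$. Planar domains have $\lambda\le3$, because $-K\subseteq2K$ when the centroid is at the origin. For a Cartesian product, $\lambda$ is the maximum over the factors.

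Logarithms are natural unless a base is shown, and all implied constants are absolute. The letter $\xi$ denotes a standard Cauchy variable, and indexed copies are independent. Recall that $\sum_jt_j\xi_j$ has the law of $(\sum_j|t_j|)\xi$, and that $\mathbb E|\xi|^{\pm1/2}=\sqrt2$. Poisson's formula gives, for real $a,b$,
$$\mathbb E\log|a+b\xi|=\tfrac12\log(a^2+b^2),\qquad \mathbb E\log(a^2+b^2\xi^2)=2\log(|a|+|b|).\tag{1}$$

We also use the *sampling theorem* for a class of sets of VC dimension $V$. For any distribution and any $n$, there is a sample of size $n$ on which every set in the class has frequency within $O(\sqrt{V/n})$ of its probability (Vershynin, 2018, §8.3).

## 3 Proportional Fairness Axioms

**Definition 1 ($\alpha$-Core).** A location $y\in K$ is in the *$\alpha$-core* if there are no nonempty set of agents $S$ and location $z\in K$ such that
$$\frac{|S|}{n}\,u_i(z)>\alpha\,u_i(y)\qquad\forall i\in S.$$

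The following condition is sufficient:
$$\#\{i:u_i(z)>t\,u_i(y)\}\le\alpha n/t\qquad\forall z\in K,\ t>0.\tag{2}$$
Indeed, a blocking set $S$ would violate (2) for $t$ slightly larger than $\alpha n/|S|$.

The strongest axiom of Lam et al. (2023a) for obnoxious agents is $\alpha$-Proportional Fairness ($\alpha$-PF). It requires $|y-x_i|\ge|S|/(\alpha n)-r$ whenever $i\in S$ and the locations of $S$ have range $r$. The core implies this axiom up to a constant.

**Proposition 1.** *Let $K=[0,1]$, $u_i(y)=|y-x_i|$ with $x_i\in K$, and $\alpha\ge1$. Every location in the $\alpha$-core satisfies $4\alpha$-PF.*

*Proof.* Suppose that $S$ and $i$ violate $4\alpha$-PF. Then $r<1/4$, and every member of $S$ has utility below $|S|/(4\alpha n)$. The endpoint farthest from $x_i$ gives every member more than $1/4$, so $S$ blocks. ∎

## 4 Approximating the Core

Let $\alpha(K)$ be the infimum of those $\alpha$ for which every $L_1$-embeddable instance on $K$, with any number of agents, has a nonempty $\alpha$-core. We show that it is governed by the following quantity.

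**Definition 2 (Conflict Number).** The *conflict number* $m(K)$ is the largest $m$ for which there are linear functionals $\varphi_1,\dots,\varphi_m$ satisfying
$$\max_{f\in B}\varphi_j(f)=1\quad\forall j,\qquad\sum_{j=1}^m|\varphi_j(f)|\le2\quad\forall f\in B.$$

Each $\varphi_j$ can be read as an issue whose range over $K$ has length one. The issues conflict because a move within $K$ changes them by at most two in total.

**Theorem 1.** *There is an absolute constant $C$ such that every domain $K$ satisfies*
$$\frac{\log m(K)}{64\pi}\le\alpha(K)\le C\lambda(K)\log m(K).$$
*In particular, $\alpha(K)=\Theta(\log m(K))$ for centrally symmetric $K$.*

The conflict number is easy to estimate for familiar domains. The proof is in Appendix A.

**Proposition 2.** *Every domain has $2\le m(K)\le2d$. Moreover:*

1. *Any Cartesian product of intervals, planar domains, ellipsoids and $\ell_p$ balls with $p\ge2$ has $m(K)\le8$.*
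2. *For $1<p\le2$, the $\ell_p$ ball has $\min\{d,\lfloor2^{p/(p-1)}\rfloor\}\le m(K)\le2^{p/(p-1)}$.*
3. *The $\ell_1$ ball and the simplex have $m(K)\ge d$.*

**Corollary 1.** *The products in part 1 have $\alpha(K)=O(1)$, whatever the number of factors. For $1<p\le2$, the $\ell_p$ ball has $\alpha(K)=\Theta(\min\{p/(p-1),\log2d\})$. The $\ell_1$ ball has $\alpha(K)=\Theta(\log2d)$.*

### 4.1 Lower Bound

Every location neglects one of the conflicting issues. We give the agents heavy-tailed weights on the issues, so that the neglected issue always attracts a blocking coalition.

**Proposition 3.** *Let $m=m(K)$. For every $n\ge C'm^3$, where $C'$ is an absolute constant, some $L_1$-embeddable instance with $n$ agents has an empty $\frac{\log m}{64\pi}$-core.*

*Proof.* Translate $K$ so that it contains the origin, and take the functionals of Definition 2. Then $\sum_j|\varphi_j|\le2$ on $K$, and for each $j$ there is $z_j\in K$ with $|\varphi_j(z_j)|\ge1/2$. Consider a random agent with utility $u(y)=|\sum_j\xi_j\varphi_j(y)|$.

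Fix $y\in K$, and choose $k$ with $|\varphi_k(y)|\le2/m$. Write
$$u(y)=|X+\xi_k\varphi_k(y)|,\qquad u(z_k)=|Y+\xi_k\varphi_k(z_k)|.$$
The pair $(X,Y)$ is independent of $\xi_k$, and $X$ is Cauchy with scale at most $2$. If $Y\xi_k\varphi_k(z_k)\ge0$ and $|\xi_k|>m|X|/2$, then
$$\frac m8u(y)\le\frac m8|X|+\frac{|\xi_k|}4<\frac{|\xi_k|}2\le u(z_k).$$
The density of $|\xi|$ is at least $1/\pi$ on $[0,1]$, and $\Pr[|\xi|>w]\ge1/(2w)$ for $w\ge1$. By the symmetry of $\xi_k$,
$$\Pr\Big[u(z_k)>\frac m8u(y)\Big]\ge\frac12\Pr\big[|\xi_1|>m|\xi_2|\big]\ge\frac12\int_{1/m}^1\frac{dx}{2\pi mx}=\frac{\log m}{4\pi m}.$$

Each of these events is a union of two intersections of two half-spaces in $\mathbb R^m$. They therefore form a class of VC dimension $O(m)$. The sampling theorem gives $n$ agents among whom every such event has frequency at least $\log m/(8\pi m)$. For each $y$, the agents in the corresponding event block $y$ with $z_k$. ∎

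### 4.2 Upper Bound

#### 4.2.1 Reduction to obnoxious agents

The obnoxious terms are defined on all of $\mathbb R^d$, and it is convenient to work there.

**Definition 3 (Stability).** A point $y\in\mathbb R^d$ is *$\beta$-stable* for $o_1,\dots,o_n$ if
$$\#\{i:v_i(f)>t\,o_i(y)\}\le\beta n/t\qquad\forall f\in B,\ t>0.$$

**Lemma 1.** *Suppose that, for every $x\in\mathbb R^d$ and $\varepsilon>0$, the terms $w\mapsto o_i(x+\varepsilon w)$ have a $\beta$-stable point of norm at most $R$. Then the $(2+4\lambda(K)R\beta)$-core is nonempty.*

*Proof.* Let $y^c\in K$ maximize $\sum_i\log c_i$, where the sum omits terms with $c_i\equiv0$. Moving slightly from $y^c$ towards any $z\in K$ and using concavity gives $\sum_ic_i(z)/c_i(y^c)\le n$.

Write $\lambda=\lambda(K)$, choose $\kappa$ with $\kappa+B/\lambda\subseteq K$, and put
$$y=\frac{y^c+\kappa}2+\frac w{2\lambda R}.$$
Here $w$ is a $\beta$-stable point for the substituted terms, with $\|w\|\le R$. Then $y$ is the midpoint of $y^c$ and a point of $K$, so $c_i(y)\ge c_i(y^c)/2$. Hence at most $2n/t$ agents have $c_i(z)>t\,c_i(y)$.

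For $t\ge2$, the inequality $o_i(z)>t\,o_i(y)$ implies $v_i(z-y)>\frac t2o_i(y)$. The substitution divides $v_i$ by $2\lambda R$, and $z-y\in B$. So this happens for at most $4\lambda R\beta n/t$ agents. Adding the two counts proves (2) for $t\ge2$, and (2) is trivial for $t<2$. ∎

Agents with $A_i=0$ are never counted in Definition 3, so we discard them when constructing stable points.

#### 4.2.2 Penalized Nash welfare

For concave utilities, a small step towards a coalition's proposal costs the other agents little. For obnoxious agents, we use a step of Cauchy length instead. In expected logarithmic utility, it harms nobody.

**Lemma 2.** *For all $y,f\in\mathbb R^d$, we have $\mathbb E\log o_i(y+\xi f)\ge\log\max\{o_i(y),v_i(f)\}$.*

*Proof.* Every functional $\psi$ of dual norm one satisfies $o_i(y+\xi f)\ge|\psi(A_iy-b_i)+\xi\,\psi(A_if)|$. Apply (1), choosing $\psi$ to attain the norm of either $A_iy-b_i$ or $A_if$. ∎

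Cauchy steps can leave the domain, so we replace the domain constraint by penalties. Define
$$W(y)=\frac1n\sum_i\log o_i(y).$$
Let $P_1,\dots,P_T:\mathbb R^d\to[0,\infty)$ be continuous functions that grow at least linearly at infinity. We maximize
$$F(y_0,\dots,y_T)=W(y_0+\dots+y_T)-2\log(1+\|y_0\|)-\sum_{k=1}^TP_k(y_k).$$
The function $W$ is upper semicontinuous, is finite almost everywhere, and satisfies $W(\sum_ky_k)\le\text{const}+\sum_k\log(1+\|y_k\|)$. Hence a maximizer exists. Fix one, put $y=\sum_ky_k$, and define
$$D_f(\tau)=\tfrac12\big[W(y+\tau f)+W(y-\tau f)\big]-W(y).$$

**Lemma 3.** *The maximizer has the following properties.*

*(a) $\|y_0\|\le7$.*

*(b) For $f\in B$, $\tau>0$ and $1\le k\le T$,*
$$D_f(\tau)\le2\log(1+\tau),\qquad D_f(\tau)\le\tfrac12\big[P_k(y_k+\tau f)+P_k(y_k-\tau f)\big]-P_k(y_k).$$

*(c) If $\gamma\ge1$ and $\int_{1/(4\gamma n)}^\infty\max\{D_f(\tau),0\}\,\tau^{-2}d\tau\le\gamma$ for all $f\in B$, then $y$ is $6\gamma$-stable.*

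*Proof.* (a) Suppose $\rho=\|y_0\|>0$, and replace $y_0$ by $\xi y_0/\rho$. We have $o_i(y)\le(1+\rho)\max\{o_i(y-y_0),v_i(y_0/\rho)\}$. By Lemma 2, the expected loss in $W$ is at most $\log(1+\rho)$. Optimality and (1) now give
$$\log(1+\rho)\le2\,\mathbb E\log(1+|\xi|)\le\mathbb E\log(2+2\xi^2)=\log8.$$

(b) Add $\pm\tau f$ to $y_0$, or to $y_k$, and average the two optimality inequalities. For $y_0$, use $1+\|y_0\pm\tau f\|\le(1+\|y_0\|)(1+\tau)$.

(c) Let $\eta\ge\eta_0:=1/(4\gamma n)$. Using $D_f(\tau)\le2\tau$ for $\tau<\eta_0$, we obtain
$$\mathbb EW(y+\eta\xi f)-W(y)=\frac2\pi\int_0^\infty\frac{\eta\,D_f(\tau)}{\eta^2+\tau^2}\,d\tau\le\frac{\eta_0^2}\eta+\gamma\eta\le2\gamma\eta.$$
By Lemma 2, each agent contributes a nonnegative amount to the left side. An agent with $v_i(f)>(3/\eta)\,o_i(y)$ contributes at least $1/n$. Taking $\eta=3/t$ proves the required bound for $t\le3/\eta_0$. At $t=3/\eta_0$, the bound on the number of agents is $1/2$. So no agent is counted at this or any larger $t$. ∎

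For $0<a\le1$, we record the estimate
$$\int_a^\infty\frac{2\log(1+\tau)}{\tau^2}\,d\tau\le2\log\frac1a+3.\tag{3}$$
The component $y_0$ alone thus pays a constant for each dyadic scale of $\tau$, which gives a factor of order $\log n$. The other components will make the small scales cheap.

#### 4.2.3 Agents with a single indicator

We first treat terms of the form $o_i(y)=|a_i(y)-b_i|$, where $a_i$ is a nonzero linear functional. Put
$$q=4\log_2(m(K)+1),\qquad q'=\frac q{q-1}.$$
Then $q>6$ and $1<q'<1.2$.

The conflict number enters only through the next lemma, which is proved in Appendix B. It assigns each agent a benchmark $h_i$. No direction greatly exceeds the benchmarks of many agents, while one direction comes close to most of them.

**Lemma 4.** *There are $h_1,\dots,h_n>0$ and $g\in B$ such that, for an absolute constant $C_0$,*
$$\frac1n\sum_i\Big(\frac{|a_i(f)|}{h_i}\Big)^{q'}\le3q\quad\forall f\in B,\qquad\frac1n\sum_i\Big(\frac{h_i}{|a_i(g)|}\Big)^{1/2}\le C_0.$$

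**Proposition 4.** *Any list of terms $|a_i(y)-b_i|$ has a $300q$-stable point of norm at most $C_0+10$.*

*Proof.* Define
$$J(w)=\frac1n\sum_i\log\Big(1+\frac{a_i(w)^2}{h_i^2}\Big),\qquad P_k(w)=2^{-k}\|w\|+2^{16k}J(w).$$
A component with large $k$ pays little for its length, but pays heavily if many agents notice it. Let $\gamma=50q$ and $\tau_k=2^{-16qk}$. Choose $T\ge1$ with $\tau_{T+1}\le1/(4\gamma n)$, and take a maximizer of $F$.

**Step 1 (The components are short).** Fix $1\le k\le T$, and put $\sigma=2^{-4k}$. Replace $y_k$ by $0$ and $y_0$ by $y_0+\sigma\xi g$. Optimality gives
$$P_k(y_k)\le W(y)-\mathbb EW(y-y_k+\sigma\xi g)+2\,\mathbb E\log(1+\sigma|\xi|).$$
Since $\log(1+x)\le\sqrt x$, the last term is at most $3\sqrt\sigma$.

We have $o_i(y)\le o_i(y-y_k)+|a_i(y_k)|$. By Lemma 2, the expected loss in $\log o_i$ is therefore at most
$$\log\Big(1+\frac{|a_i(y_k)|}{\sigma|a_i(g)|}\Big)=\log(1+X_iY_i),\qquad X_i=\frac{\sigma h_i}{|a_i(g)|},\quad Y_i=\frac{|a_i(y_k)|}{\sigma^2h_i}.$$
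Now $1+X_iY_i\le(1+X_i)\sqrt{1+Y_i^2}$. Together with Bernoulli's inequality, this gives
$$\log(1+X_iY_i)\le\sqrt{X_i}+\frac1{2\sigma^4}\log\Big(1+\frac{a_i(y_k)^2}{h_i^2}\Big).$$
Averaging over the agents and applying Lemma 4, we find
$$2^{-k}\|y_k\|+2^{16k}J(y_k)\le(C_0+3)\,4^{-k}+\tfrac12\,2^{16k}J(y_k).$$
Hence $\|y_k\|\le(C_0+3)2^{-k}$. With Lemma 3(a), this shows $\|y\|\le C_0+10$.

**Step 2 (The sum is stable).** For real $x,z$, concavity gives
$$\tfrac12\big[\log(1+(x+z)^2)+\log(1+(x-z)^2)\big]\le\log(1+x^2+z^2)\le\log(1+x^2)+\log(1+z^2).$$
Lemma 3(b) therefore yields $D_f(\tau)\le2^{-k}\tau+2^{16k}J(\tau f)$ for $f\in B$. We use this bound on $(\tau_{k+1},\tau_k]$, where $2^{16k}\le\tau^{-1/q}\le\tau^{1-q'}$. Above $\tau_1$, we use (3). It follows that
$$\int_{\tau_{T+1}}^\infty\frac{\max\{D_f(\tau),0\}}{\tau^2}\,d\tau\le(32q\log2+3)+\sum_{k\ge1}2^{-k}\cdot16q\log2+\int_0^\infty\frac{J(\tau f)}{\tau^{1+q'}}\,d\tau.$$
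Changing variables separately for each agent, the last integral equals
$$\frac1n\sum_i\Big(\frac{|a_i(f)|}{h_i}\Big)^{q'}\int_0^\infty\frac{\log(1+x^2)}{x^{1+q'}}\,dx\le3q\Big(\int_0^1x^{1-q'}dx+\int_1^\infty\frac{\log(2x^2)}{x^2}\,dx\Big)\le12q.$$
The total is at most $50q=\gamma$, so Lemma 3(c) applies. ∎

#### 4.2.4 All $L_1$-embeddable distances

The bounds in Proposition 4 do not depend on the number of agents. We can therefore replace each agent by many agents with a single indicator.

*Proof of Theorem 1.* The lower bound is Proposition 3. For the upper bound, consider an $L_1$-embeddable instance. The function $\exp(-\|w\|_i)$ is a characteristic function (Koldobsky, 2005, Ch. 6). So there is a random vector $\theta_i$ such that $\langle\theta_i,w\rangle$ has the law of $\|w\|_i\,\xi$ for every $w$.

We have $\Pr[|\xi|>3]=\Pr[|\xi|<1/3]<0.21$. For large $M$, the sampling theorem applied to slabs gives vectors $\theta_{i1},\dots,\theta_{iM}$ with the following property. For every $w$, each of the inequalities
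$$|\langle\theta_{ij},w\rangle|\le3\|w\|_i,\qquad|\langle\theta_{ij},w\rangle|\ge\|w\|_i/3$$
fails for at most $M/4$ indices $j$. We use the same $M$ for all agents.

Apply Proposition 4 to the $nM$ terms $o_{ij}(y)=|\langle\theta_{ij},A_iy-b_i\rangle|$, and let $y$ be the resulting point. If $v_i(f)>t\,o_i(y)$, then at least $M/2$ indices $j$ satisfy $|\langle\theta_{ij},A_if\rangle|>(t/9)\,o_{ij}(y)$. Hence $y$ is $(18\cdot300q)$-stable for the original terms, and $\|y\|\le C_0+10$.

The substitutions in Lemma 1 preserve $L_1$-embeddability. Since $q=O(\log m(K))$, that lemma completes the proof. ∎

## 5 Extension 1: Arbitrary Norms

We now drop the assumption of $L_1$-embeddability. Let $\Delta(K)$ be the least $\Delta$ for which some Euclidean norm $|\cdot|$ satisfies $\|w\|\le|w|\le\Delta\|w\|$ for all $w$. Ellipsoids have $\Delta=1$, and John's theorem gives $\Delta\le\sqrt d$ in general.

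**Theorem 2.** *Every instance with $n$ agents and arbitrary norms has a nonempty $\alpha$-core for some*
$$\alpha=O\big(\lambda(K)\log(2\min\{n,\Delta(K)\})\big).$$
*For $n,d\ge2$, the worst-case factor over centrally symmetric domains is $\Theta(\log d)$ as a function of $d$, and $\Theta(\log n)$ as a function of $n$.*

*Proof.* Maximize $F$ with $T=1$ and $P_1(w)=|w|^2$. Replacing $(y_0,y_1)$ by $(y_0+y_1,0)$ shows that $|y_1|^2\le2\log(1+\|y_1\|)\le2|y_1|$. Thus $\|y_1\|\le2$ and $\|y\|\le9$.

Lemma 3(b) gives $D_f(\tau)\le\min\{2\log(1+\tau),\Delta^2\tau^2\}$. Splitting the integral at $\Delta^{-2}$ and using (3), we see that the hypothesis of Lemma 3(c) holds with $\gamma=4+4\log\Delta$. By (3) alone, it also holds with $\gamma=20\log(2n)$, for which $2\log(4\gamma n)+3\le\gamma$. Lemma 1 now gives the upper bound.

For the lower bounds, apply Proposition 3 to the $\ell_1$ ball of dimension $d$, or of dimension $\Theta(n^{1/3})$. ∎

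## 6 Extension 2: Arbitrary Convex Domains

The factor $\lambda(K)$ can be as large as $d+1$, as it is for a simplex. Nash welfare gives a weaker share that does not depend on the domain. To keep the random step inside $K$, we square the Cauchy variable. Agents whose utility is identically zero are omitted from the Nash product.

**Theorem 3.** *For any domain and arbitrary norms, let $y$ maximize $\prod_iu_i$ over $K$. Then there are no nonempty set $S$ and location $z\in K$ with $(|S|/n)^2u_i(z)>8u_i(y)$ for all $i\in S$. For this rule, the exponent $2$ cannot be reduced, even on $[0,1]$.*

*Proof.* Each nonzero utility is positive almost everywhere on $K$, so it is positive at $y$. Fix $S$ and $z$. Put $s=|S|/n$, $\zeta=s^2\xi^2$, and $Y=(y+\zeta z)/(1+\zeta)\in K$.

For real $a,b$, the identities (1) imply $\mathbb E\log|a+b\xi^2|\ge\log(|a|+|b|)$. When $ab<0$, this follows by factoring the difference of squares. When $ab\ge0$, it follows from the second identity. Moreover,
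$$(1+\zeta)c_i(Y)\ge c_i(y)+\zeta c_i(z),\qquad(1+\zeta)o_i(Y)=\|(A_iy-b_i)+\zeta(A_iz-b_i)\|_i.$$
Using norming functionals for $o_i$ as in Lemma 2, we find that both $\phi=c_i$ and $\phi=o_i$ satisfy
$$\exp\mathbb E\log[(1+\zeta)\phi(Y)]\ge\max\{\phi(y),s^2\phi(z)\}.$$
The geometric mean is superadditive, so the same inequality holds for $\phi=u_i$. Since $\mathbb E\log(1+\zeta)=2\log(1+s)\le2s$, the optimality of $y$ gives
$$\sum_i\log\max\Big\{1,\frac{s^2u_i(z)}{u_i(y)}\Big\}\le2sn=2|S|.$$
As $\log8>2$, the first claim follows.

For the second claim, place obnoxious agents at $x_i=\varepsilon+\sin^2\frac{(2i-1)\pi}{4n}$, with $\varepsilon>0$ sufficiently small. The Nash product is proportional to $|T_n(1-2y+2\varepsilon)|$, where $T_n$ is the Chebyshev polynomial. Its unique maximizer on $[0,1]$ is $y=0$. For $k\le n/2$, the $k$ leftmost agents receive at most $\varepsilon+(\pi k/2n)^2$ there, while the location $1$ gives each of them more than $1/2$. ∎

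## 7 Discussion

For $L_1$-embeddable distances on symmetric domains, a single geometric quantity determines how much fairness a deterministic location can offer to coalitions. In particular, a family of such domains admits a constant approximation of the core exactly when its conflict numbers are bounded.

Our results concern existence. They do not address incentives or efficient computation, and the constants are far from the sharp value $2$ known for UFS on an interval. We do not know whether Theorem 1 holds for arbitrary norms, even on boxes. We also do not know whether the factor $\lambda(K)$ can be removed. Doing so would give a lower bound of order $1/\log d$ in Bang's affine plank problem, for which Bakaev and Yehudayoff (2026) prove $2/(1+\sqrt d)$.

## Appendix A: Proof of Proposition 2

Taking one functional twice shows that $m(K)\ge2$. Now let $\varphi_1,\dots,\varphi_m$ be as in Definition 2. Choose $f_1,\dots,f_d\in B$ maximizing the absolute determinant. By Cramer's rule, every point of $B$ has coordinates in $[-1,1]$ in this basis. Hence $m\le\sum_j\sum_k|\varphi_j(f_k)|\le2d$.

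Below, the $\epsilon_j$ are independent uniform signs.

**Part 1.** For each listed factor, the dual norm $\varphi\mapsto\max_B\varphi$ embeds in $L_1$. The dual norm of a product is the sum of those of its factors, so it embeds too. Regard the $\varphi_j$ as unit vectors of $L_1$. Khintchine's inequality (Szarek, 1976) and Cauchy–Schwarz give
$$2\ge\mathbb E\Big\|\sum_j\epsilon_j\varphi_j\Big\|_{L_1}\ge\frac1{\sqrt2}\Big\|\Big(\sum_j\varphi_j^2\Big)^{1/2}\Big\|_{L_1}\ge\sqrt{m/2}.$$

**Part 2.** Here $\|\cdot\|$ is a multiple of the $\ell_p$ norm. Choose $z_j\in B$ with $\varphi_j(z_j)=1$. Applying $\mathbb E|\sum_k\epsilon_kt_k|^p\le\sum_k|t_k|^p$ in each coordinate, we obtain
$$m=\mathbb E\sum_j\epsilon_j\varphi_j\Big(\sum_k\epsilon_kz_k\Big)\le2\,\mathbb E\Big\|\sum_k\epsilon_kz_k\Big\|\le2m^{1/p}.$$
Conversely, by Hölder's inequality, any $m\le\min\{d,2^{p/(p-1)}\}$ normalized coordinate functionals satisfy Definition 2.

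**Part 3.** Use the $d$ normalized coordinate functionals, writing the simplex as $\{y\ge0:\sum_jy_j\le1\}$. ∎

## Appendix B: Proof of Lemma 4

Write $m=m(K)$, $r=q/2=2\log_2(m+1)$ and $r'=r/(r-1)$. For a seminorm $V$ on $\mathbb R^d$, let $\|V\|_*=\max_BV$. A *lottery* is a finitely supported probability distribution on $B$.

**Lemma 5.** *Any seminorms $V_1,\dots,V_N$ satisfy $\big(\sum_j\|V_j\|_*^r\big)^{1/r}\le3\|\sum_jV_j\|_*$.*

*Proof.* By Hahn–Banach, a seminorm with $\|V\|_*\ge1$ dominates $|\varphi|$ for some functional $\varphi$ with $\max_B\varphi=1$. By the maximality of $m$, a sum of $m+1$ such seminorms has $\|\cdot\|_*>2$. Grouping repeatedly, a sum of $(m+1)^k$ of them has $\|\cdot\|_*\ge2^k$. Thus a sum of $j$ of them has $\|\cdot\|_*\ge j^{2/r}/2$.

Order the $V_j$ by decreasing $\|V_j\|_*$. By homogeneity, $\|V_j\|_*\le2j^{-2/r}\|\sum_kV_k\|_*$. The claim follows because $2(\sum_jj^{-2})^{1/r}\le3$. ∎

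**Lemma 6.** *For every lottery $\mu$, there is a lottery $\nu$ such that $\mathbb E_\nu|a_i|\ge\frac17(\mathbb E_\mu|a_i|^{q'})^{1/q'}$ for all $i$.*

*Proof.* Let $\mu$ give probability $\mu_j>0$ to $z_j$, and put $H_i=(\mathbb E_\mu|a_i|^{q'})^{1/q'}$. The vectors $(\mathbb E_\nu|a_i|)_i$ form a compact convex set. By separation, it suffices to prove $\sum_i\omega_iH_i\le7\|V\|_*$ for all weights $\omega_i\ge0$, where $V=\sum_i\omega_i|a_i|$.

Given numbers $t_j\ge0$, assign each agent to an index $j$ maximizing $t_j|a_i(z_j)|$. Let $V_j$ be the part of $V$ contributed by the agents assigned to $j$. Hölder's inequality and Lemma 5 give
$$\sum_i\omega_i\max_jt_j|a_i(z_j)|=\sum_jt_jV_j(z_j)\le3\|t\|_{\ell_{r'}}\|V\|_*.\tag{4}$$

Now take the $t_j$ independent, with $\Pr[t_j\le x]=\exp(-\mu_jx^{-q'})$ for $x>0$. The maximum for agent $i$ has distribution function $\exp(-(H_i/x)^{q'})$. Its mean is $\Gamma(1/q)H_i=q\,\Gamma(1+1/q)H_i\ge0.88\,qH_i$.

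For the right side of (4), note that $\sum_j\Pr[t_j>x]\le x^{-q'}$. Split each $t_j$ into $\max\{t_j-1,0\}$ and $\min\{t_j,1\}$. Bounding the first part in $\ell_1$ and applying Jensen's inequality to the second, we get
$$\mathbb E\|t\|_{\ell_{r'}}\le\int_1^\infty x^{-q'}dx+\Big(\int_0^1r'x^{r'-1-q'}dx\Big)^{1/r'}=(q-1)+(q/q')^{1/r'}\le2q.$$
The equality uses $1/q'-1/r'=1/q$. Taking expectations in (4) completes the proof, since $6/0.88<7$. ∎

*Proof of Lemma 4.* **The benchmarks.** Choose a lottery $\mu$ maximizing $\sum_i\log\mathbb E_\mu|a_i|^{q'}$, and put $H_i=(\mathbb E_\mu|a_i|^{q'})^{1/q'}>0$. Shifting a small amount of probability to $f$ shows that
$$\frac1n\sum_i\Big(\frac{|a_i(f)|}{H_i}\Big)^{q'}\le1\qquad\forall f\in B.\tag{5}$$
Set $h_i=H_i/q$. The first inequality of the lemma follows, because $q^{q'}=q\cdot q^{1/(q-1)}\le3q$.

**A random direction.** Take $\nu$ from Lemma 6. For $k\ge1$, let $N_k=\lceil2^{kq}\rceil$, and draw $z_{k1},\dots,z_{kN_k}$ from $\nu$. With all variables independent, define
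$$G=\frac1q\sum_{k\ge1}\frac{2^{-k}}{N_k}\sum_{j=1}^{N_k}\xi_{kj}z_{kj}.$$
Separating the terms with $|\xi_j|\le N$ from the others, and using concavity and subadditivity of the square root, gives
$$\mathbb E\Big(\frac1N\sum_{j\le N}|\xi_j|\Big)^{1/2}\le\big(\mathbb E|\xi|\mathbf 1_{|\xi|\le N}\big)^{1/2}+\sqrt N\,\mathbb E|\xi|^{1/2}\mathbf 1_{|\xi|>N}\le\sqrt{\frac{\log(1+N^2)}\pi}+\frac4\pi.$$
The series defining $G$ therefore converges absolutely almost surely, and
$$\mathbb E\|G\|^{1/2}\le\sum_k(2^{-k}/q)^{1/2}\,O(\sqrt{kq})=O(1).\tag{6}$$

**The direction serves most agents.** Let $S_{ik}=N_k^{-1}\sum_j|a_i(z_{kj})|$, so that $\mathbb ES_{ik}\ge H_i/7$. For independent, identically distributed $X_1,\dots,X_N\ge0$ with independent copies $X_j'$, symmetrization gives
$$\mathbb E\Big|\sum_j(X_j-\mathbb EX_j)\Big|^{q'}\le\mathbb E\Big(\sum_j(X_j-X_j')^2\Big)^{q'/2}\le2N\,\mathbb EX_1^{q'}.$$
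Since $N_k^{1-q'}\le2^{-k}$, it follows that $\mathbb E|S_{ik}-\mathbb ES_{ik}|^{q'}\le2^{1-k}\,\mathbb E_\nu|a_i|^{q'}$. Now choose the agent $i$ uniformly at random as well. Markov's inequality and (5) yield
$$\Pr[S_{ik}<H_i/14]\le14^{q'}2^{1-k}\le50\cdot2^{-k}.$$

Conditional on $i$ and the points $z_{kj}$, the value $a_i(G)$ has the law of $S_i\xi$, where $S_i=q^{-1}\sum_k2^{-k}S_{ik}$. The last estimate shows that $\Pr[h_i/S_i>14\cdot2^k]\le50\cdot2^{-k}$ for every $k\ge1$. Consequently,
$$\mathbb E\Big(\frac{h_i}{|a_i(G)|}\Big)^{1/2}=\sqrt2\,\mathbb E\Big(\frac{h_i}{S_i}\Big)^{1/2}=O(1).\tag{7}$$

By (6) and (7), some realization of $G$ satisfies
$$\|G\|^{1/2}+\frac1n\sum_i\Big(\frac{h_i}{|a_i(G)|}\Big)^{1/2}=O(1).$$
For this realization, $g=G/\max\{1,\|G\|\}$ lies in $B$ and satisfies the second inequality of the lemma. ∎
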